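# A Note on the Regret Analysis of Adaptive Online Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Follow the Bregman Divergence Leader (FTBDL) framework of He, Kwok, Zhu, and Liu rests on two regret bounds, one for moving centers and one for a fixed center. This note proves both, with the original constants and on any convex feasible set, by one short induction that also covers mirror descent. The proof needs no conjugate function, regret decomposition, stability lemma, or equivalence between algorithms. It also closes a gap, since the equivalence used in the original proof can fail under constraints. Short proofs of the projection formula, a corrected equivalence, and the matrix equation for kernelization are included.**

***Index Terms*— Bregman divergence (BD), Follow the Bregman Divergence Leader (FTBDL), mirror descent (MD), online learning, regret bound.**

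## I. Introduction

In online convex optimization, a learner chooses a point $w_t$ in a convex set $\mathcal F\subseteq\mathbb R^n$, pays a convex loss $\ell_t(w_t)$, and observes a subgradient $g_t\in\partial\ell_t(w_t)$. After $T$ rounds, it is compared with a competitor $u\in\mathcal F$ through

$$\mathrm{Regret}_T=\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u)\big)\le\sum_{t=1}^T\langle g_t,w_t-u\rangle .$$

Adaptive algorithms, such as those of [2] and [3], let the regularizer depend on the observed subgradients. He *et al.* [1] collect many of them in one scheme, FTBDL. Its central guarantee, which we take as the main theorem of [1], is the pair of regret bounds [1, Props. 3 and 4]. Through an equivalence [1, Prop. 2], the first bound is asserted for MD as well. Such bounds are also proved by McMahan [4], Joulani *et al.* [5], and Orabona [6]. The subject of this note is their proof.

We study the slack of the desired bound as a function of the competitor. Up to a constant, this is the function that FTBDL minimizes, and we show that it always lies above a BD centered at the next iterate. Adding one round to this statement produces, on its right-hand side, the function that MD minimizes. Hence a single induction serves both algorithms and both bounds. Each step uses first-order optimality once and completes one square.

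Section II reviews earlier proofs. Section III states the main theorem. Section IV relates the two algorithms and compares the proofs. Section V treats the matrix equation of [1], and Section VI concludes. The Appendix contains the proofs, none of which relies on a cited result.

*Notation:* We write $(\cdot)_{1:t}$ for $\sum_{\tau=1}^t(\cdot)_\tau$, and empty sums are zero. The dual of a norm $\|\cdot\|_t$ is $\|\cdot\|_{t,*}$, so that $|\langle g,d\rangle|\le\|g\|_{t,*}\|d\|_t$. Inequalities between functions are meant pointwise on $\mathcal F$.

## II. Review

### A. Original Proofs

For moving centers, He *et al.* [1] prove a projection formula, use it to identify FTBDL with MD, and then quote a one-step inequality for MD from [7]. For a fixed center, they give a separate argument with conjugate functions. It quotes the duality between strong convexity and smoothness, as well as a formula for the gradient of a conjugate.

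### B. Proofs by Decomposition

McMahan [4] bounds the regret by a sum of stability terms through the Strong FTRL Lemma, and then estimates these terms. He reaches MD through an additional equivalence theorem [4, Th. 11]. Orabona [6, Ch. 7] starts from an exact regret equality and analyzes MD separately. Joulani *et al.* [5] split off the regret of the look-ahead sequence $w_{t+1}$ and give one bound on it for each type of update.

### C. Proofs by Potentials and Auxiliary Functions

These works are the closest to ours. Maintaining a lower bound on an auxiliary function by induction is the estimate sequence idea of Nesterov [8]. The view of the next iterate as the competitor with the largest regularized regret appears in [9]. Weibel *et al.* [10, eq. (5)] use this largest value as a potential for Euclidean regularizers, and describe the resulting proof as a reformulation of the classical ones.

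Ito and Fukuda [11] analyze MD and dual averaging steps, mixed in any order, without duality. They treat offline problems with scalar multiples of one regularizer, and work through a list of conditions on auxiliary functions. Juditsky *et al.* [12] unify the two methods for a fixed regularizer by means of dual iterates and a generalized BD. Fang *et al.* [13] obtain matching bounds for dual averaging and a stabilized form of MD.

## III. Regret of the Adaptive Framework

### A. Bregman Divergence

For $R$ differentiable at $w$, let $B_R(u,w)=R(u)-R(w)-\langle\nabla R(w),u-w\rangle$. This expression is linear in $R$ and vanishes when $R$ is affine. Given regularizers $R_1,R_2,\dots$, put

$$B_t=B_{R_{1:t}},\qquad\text{so that}\qquad B_0=0,\quad B_t=B_{t-1}+B_{R_t}.$$

If $\phi-R_{1:t}$ is affine, then $B_\phi=B_t$, that is,

$$\phi(u)=\phi(w)+\langle\nabla\phi(w),u-w\rangle+B_t(u,w).\tag{1}$$

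Suppose also that $w$ minimizes $\phi$ over $\mathcal F$. For $u\in\mathcal F$, the middle term is the right derivative of $s\mapsto\phi(w+s(u-w))$ at $0$, and is therefore nonnegative. Thus

$$\phi(u)\ge\phi(w)+B_t(u,w)\qquad(u\in\mathcal F).\tag{2}$$

This is a form of the familiar three-point inequality [14].

### B. Update Rules

Fix $\eta>0$ and any $w_1\in\mathcal F$. Each $R_t$ is finite on $\mathcal F$, is differentiable at the iterates, and may depend on the data. As in [1], $R_{1:t}$ is strongly convex with respect to a norm $\|\cdot\|_t$. We need this only in the form

$$B_t(u,w)\ge\tfrac12\|u-w\|_t^2\qquad(t\ge1,\ u\in\mathcal F,\ w\text{ an iterate}).\tag{3}$$

The dual norm $\|\cdot\|_{t,*}$ is written $\|\cdot\|_{R^*_{1:t}}$ in [1].

Let $r_t$ be any function such that $r_t-R_t$ is affine, and consider the two rules

$$w_{t+1}=\arg\min_{w\in\mathcal F}\ \big\{r_{1:t}(w)+\eta\langle g_{1:t},w\rangle\big\},\tag{4}$$

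$$w_{t+1}=\arg\min_{w\in\mathcal F}\ \big\{B_{t-1}(w,w_t)+r_t(w)+\eta\langle g_t,w\rangle\big\}.\tag{5}$$

We assume that the minima are attained. This is automatic in the setting of [1], where $\mathcal F$ is closed and the regularizers are differentiable and strongly convex.

*Remark 1:* With $r_t=B_{R_t}(\cdot,v_t)$, rule (4) is FTBDL with centers $v_t$ [1, Algorithm 1]. With $r_t=R_t$, it is [1, eq. (20)].

*Remark 2:* With $r_t=B_{R_t}(\cdot,w_t)$, rule (5) minimizes $B_t(w,w_t)+\eta\langle g_t,w\rangle$, which is MD [1, eq. (15)]. With a fixed center, it is a version of the modified MD steps of [11] and [13].

### C. Theoretical Properties

The main result follows. It is proved in Appendix A.

***Theorem 1:*** Let each $w_{t+1}$ be computed by (4) or by (5), where the choice may vary with $t$. Let $T\ge1$ and $u\in\mathcal F$.

(a) If $r_t=B_{R_t}(\cdot,w_t)$ for all $t$, then

$$\mathrm{Regret}_T\le\frac1\eta\sum_{t=1}^TB_{R_t}(u,w_t)+\frac\eta2\sum_{t=1}^T\|g_t\|_{t,*}^2.\tag{6}$$

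(b) For any choice of the $r_t$,

$$\mathrm{Regret}_T\le\frac1\eta\sum_{t=1}^T\big(r_t(u)-r_t(w_{t+1})\big)+\frac\eta2\sum_{t=2}^T\|g_t\|_{t-1,*}^2+\langle g_1,w_1-w_2\rangle.\tag{7}$$

Both bounds remain true when $B_T(u,w_{T+1})/\eta$ is subtracted from their right-hand sides.

Part (a) is [1, Prop. 3], for FTBDL and for MD. Part (b) with $r_t=R_t$ is [1, Prop. 4], including its negative term and its first-round term. With $r_t=B_{R_t}(\cdot,v)$, it is the bound for a general fixed center stated after that proposition.

*Remark 3:* For FTBDL in case (a), the proof fits in one display. Define the slack

$$S_t(u)=\sum_{\tau=1}^t\Big(B_{R_\tau}(u,w_\tau)+\eta\langle g_\tau,u-w_\tau\rangle+\frac{\eta^2}2\|g_\tau\|_{\tau,*}^2\Big).$$

Since $w_t$ minimizes $S_{t-1}$, inequalities (2) and (3) give

$$S_t(u)\ge S_{t-1}(w_t)+B_t(u,w_t)+\eta\langle g_t,u-w_t\rangle+\frac{\eta^2}2\|g_t\|_{t,*}^2\ge S_{t-1}(w_t).$$

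Hence nonnegativity passes from $S_0=0$ to $S_T$, and (6) follows.

## IV. Relations Between the Algorithms and Their Proofs

### A. Projection and Equivalence

Theorem 1 does not use the next two statements. Both come from (1) when its middle term vanishes (see Appendices B and C). Let $H_t=r_{1:t}+\eta\langle g_{1:t},\cdot\rangle$ be the objective in (4). The first statement recovers [1, Prop. 1].

***Proposition 1:*** We have $B_{H_t}=B_t$. If $\widetilde w$ is an unconstrained minimizer of $H_t$ at which $R_{1:t}$ is differentiable, then (4) yields $w_{t+1}=\arg\min_{w\in\mathcal F}B_t(w,\widetilde w)$.

***Proposition 2:*** Let $w_1,\dots,w_{T+1}$ be generated by (4). Suppose that $w_2,\dots,w_T$ lie in the relative interior of $\mathcal F$, as they do when $\mathcal F=\mathbb R^n$. Then (5), run with the same $w_1$, regularizers, and subgradients, generates the same points.

In [1, Prop. 2], the equivalence is stated without a restriction on $\mathcal F$ or the iterates, and in that form it is false. Take

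$$\mathcal F=[0,1],\quad\eta=1,\quad R_t(w)=w^2/2,\quad v_t=w_t,\quad w_1=0,\quad\ell_1(w)=w,\quad\ell_2(w)=-w.$$

Both rules first minimize $w^2/2+w$ and return $w_2=0$. FTBDL then minimizes $w^2$ and returns $w_3=0$, whereas MD minimizes $w^2-w$ and returns $w_3=1/2$.

This is the known difference between lazy and greedy projection [4], [12]. It means that the proof in [1] does not establish (6) for constrained FTBDL, although the bound is correct.

### B. Comparison of Proofs

Table I lists the intermediate results used by analyses that allow general time-varying regularizers.

**TABLE I. Intermediate Results in the Regret Analysis**

| Proof | For leader updates | For MD |
|---|---|---|
| He *et al.* [1] | Projection formula and equivalence for (6); conjugate duality for (7) | Quoted one-step inequality |
| McMahan [4] | Strong FTRL Lemma; stability lemmas | Additional equivalence theorem |
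| Joulani *et al.* [5] | Regret decomposition; look-ahead bound | A second look-ahead bound |
| Orabona [6] | Regret equality; stability lemma | Separate analysis |
| This note | Inequality (2) | Nothing further |

The saving is structural. First-order optimality and the completed square are standard, and for one algorithm taken alone our argument is a compressed form of the potential proofs in Section II-C. The gain comes from keeping the BD in the induction hypothesis. That one inequality takes the place of the decompositions in Table I, of the separate treatment of MD, and of the auxiliary conditions and dual iterates in [11] and [12].

## V. Matrix Equation for Kernelization

The remaining main result of [1] is the identity used there for kernelization [1, Prop. 15].

***Proposition 3:*** Let $A\in\mathbb R^{n\times m}$, and suppose that $M=aI_n+AA^\top$ and $N=aI_m+A^\top A$ are positive definite, as is the case for $a>0$. Then

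$$A^\top M^{-1/2}=N^{-1/2}A^\top.\tag{8}$$

This is a special case of a classical identity for matrix functions [15, Cor. 1.34]. The proof in [1] compares the two spectra and uses an interpolating polynomial. Appendix D avoids both steps by testing (8) on eigenvectors. That argument is standard linear algebra, and we claim no novelty for it.

## VI. Conclusion

Both regret bounds of the FTBDL framework follow from one invariant: the slack of the bound dominates the BD centered at the next iterate. Leader steps and MD steps both preserve it. The two algorithms therefore share their guarantees even when constraints make their iterates differ.

## Appendix

### A. Proof of Theorem 1

*Proof:* Fix a run of the algorithm. Multiplied by $\eta$, the right-hand side of either bound is $r_{1:T}(u)+c_{1:T}$, where the numbers $c_t$ do not depend on $u$:

- in case (a), $c_t=\frac{\eta^2}2\|g_t\|_{t,*}^2$;
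- in case (b), $c_1=\eta\langle g_1,w_1-w_2\rangle-r_1(w_2)$, and $c_t=\frac{\eta^2}2\|g_t\|_{t-1,*}^2-r_t(w_{t+1})$ for $t\ge2$.

Put $h_t(u)=r_t(u)+\eta\langle g_t,u-w_t\rangle+c_t$. Since $\mathrm{Regret}_T\le\sum_t\langle g_t,w_t-u\rangle$, every claim follows from the case $t=T$ of

$$h_{1:t}\ge B_t(\cdot,w_{t+1}).\tag{9}$$

For $t=0$, both sides are zero. Assume (9) for $t-1$ and add $h_t$ to obtain

$$h_{1:t}\ge m_t:=B_{t-1}(\cdot,w_t)+h_t.$$

Up to constants, $h_{1:t}$ and $m_t$ are the objectives in (4) and (5). Let $\phi$ be the one minimized in round $t$. Then $h_{1:t}\ge\phi\ge m_t$ and $\phi-R_{1:t}$ is affine, so (2) gives

$$h_{1:t}(u)\ge\phi(u)\ge\phi(w_{t+1})+B_t(u,w_{t+1})\ge m_t(w_{t+1})+B_t(u,w_{t+1}).$$

It remains to check that $m_t(w_{t+1})\ge0$. In case (b) with $t=1$, it is zero by the choice of $c_1$. Otherwise, let $d=w_{t+1}-w_t$, and let $k=t$ in case (a) and $k=t-1$ in case (b). By (3),

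$$m_t(w_{t+1})=B_k(w_{t+1},w_t)+\eta\langle g_t,d\rangle+\frac{\eta^2}2\|g_t\|_{k,*}^2\ge\frac12\big(\|d\|_k-\eta\|g_t\|_{k,*}\big)^2\ge0.\qquad\blacksquare$$

### B. Proof of Proposition 1

*Proof:* Since $H_t-R_{1:t}$ is affine, $B_{H_t}=B_t$. Since $\nabla H_t(\widetilde w)=0$, (1) reads $H_t=H_t(\widetilde w)+B_t(\cdot,\widetilde w)$. Thus $H_t$ and $B_t(\cdot,\widetilde w)$ have the same minimizers over $\mathcal F$. ∎

### C. Proof of Proposition 2

*Proof:* For $t=1$, the objectives in (4) and (5) coincide. Let $2\le t\le T$ and $u\in\mathcal F$. The point $w_t$ minimizes $H_{t-1}$ over $\mathcal F$, and $w_t+s(u-w_t)\in\mathcal F$ for all small $s$ of either sign. Hence $\langle\nabla H_{t-1}(w_t),u-w_t\rangle=0$, and (1) gives

$$H_{t-1}(u)=H_{t-1}(w_t)+B_{t-1}(u,w_t).$$

Adding $r_t(u)+\eta\langle g_t,u\rangle$ shows that the two objectives differ by a constant on $\mathcal F$. By (2) and (3), $w_{t+1}$ is their only minimizer. The two runs therefore agree round by round. ∎

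### D. Proof of Proposition 3

*Proof:* We have $NA^\top=A^\top M$, so $Mx=\lambda x$ implies $N(A^\top x)=\lambda A^\top x$. The inverse square root of a positive definite matrix $P$ acts on $\ker(P-\lambda I)$ as multiplication by $\lambda^{-1/2}$. Hence both sides of (8) send $x$ to $\lambda^{-1/2}A^\top x$. The eigenvectors of the symmetric matrix $M$ span $\mathbb R^n$, which proves (8). ∎
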